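# The Information Needed to Fit and the Information Needed to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in stochastic convex optimization can require large mutual information between the sample and the output. In the standard hard instances, though, the same information is already needed to fit the sample. We ask whether generalization has an information cost of its own, and we determine how large it can be. For convex Lipschitz losses on the Euclidean ball, learning to accuracy $O(\varepsilon)$ can require $\Omega(1/\varepsilon^2)$ times the information needed to fit a sample of comparable size to accuracy $\varepsilon$. This factor is optimal. In particular, there are problems where $m$ examples can be fitted to accuracy $1/\sqrt m$ with $O(m)$ bits of information, while learning at that rate requires $\Omega(m^2)$ bits. In $\ell_p$, for $1<p\le2$, the factor is $\Theta(\varepsilon^{-p/(p-1)})$, and in $\ell_1$ the gap becomes exponential.

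## 1 Introduction

An old principle in learning theory says that, among the models that fit the data, one should prefer those that retain the least about it. Its information-theoretic form is the bound of Xu and Raginsky [25]. For a bounded loss, a sample $S$ of size $m$ and an output $w_S$,

$$\text{generalization gap}=O\left(\sqrt{I(w_S;S)/m}\right).\tag{1}$$

This suggests a way to design learners: fit the sample while keeping $I(w_S;S)$ as small as possible.

Livni [15] showed that in stochastic convex optimization (SCO) the information cannot always be made small. The sample complexity of SCO does not depend on the dimension, but the information held by a sample-efficient learner must. Thus (1) cannot certify that such a learner succeeds.

**Fitting versus learning.** As Livni points out, his hard instance enjoys dimension-free uniform convergence. On that instance, an algorithm learns if and only if it approximately minimizes the empirical risk. The lower bound is therefore also a lower bound for *fitting*, and the least informative way to fit the data does learn.

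This leaves open an attractive possibility. Perhaps, in convex problems, information is needed only for optimization, and a careful algorithm can always generalize at no further cost. So we ask:

> *How much more information can it take to learn a convex problem than to fit its samples?*

We show that in the Euclidean setting the answer is a factor of $\Theta(1/\varepsilon^2)$, where $\varepsilon$ is the accuracy. In general normed spaces the exponent is determined by the Rademacher type. In $\ell_1$ there are problems that are learnable from $m$ examples, and in which every sample is fitted by a model with an $O(m)$-bit description, yet every learner that uses $m$ examples must hold $e^{\Omega(m)}$ bits about them.

### 1.1 Related Work

The least information needed for learning was studied in classification by Bassily et al. [2] and by Livni and Moran [16]. In SCO, Haghifam et al. [13] proved limitations for gradient methods, and Livni [15] proved them for all algorithms. Attias et al. [1] found the tight tradeoff between accuracy and conditional mutual information [23]. Voitovych et al. [24] proved that accurate learners are traceable in $\ell_p$ geometries.

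The works [1, 15, 24] are closest to ours. Their hard losses are linear, up to a regularizer, so fitting and learning are equivalent on them (see Section 3). To our knowledge, the two information costs have not previously been compared in SCO.

A different line of work shows that empirical risk minimizers can overfit in SCO [7, 8, 11, 21]. It concerns particular solutions, and does not bound the information of every learner. In Feldman's construction [11], for example, the origin is optimal for every distribution, so learning needs no information at all. We borrow from that construction the idea of letting each example penalize half of a large set of candidates.

Memorization is also known to be necessary in some classification tasks [4, 12]. With unrestricted classifiers, separating fitting from learning is easy. A uniformly random binary function that agrees with the training labels holds at most $m$ bits, whereas learning thresholds requires unbounded information [16]. This argument does not carry over to Euclidean SCO, where Theorem 2 below rules out an unbounded gap.

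Our proofs use fingerprinting [6, 10], averaging samplers [26], and the codes of Kautz and Singleton [14]. The matching upper bound combines the stability of bagging [3, 22] with Maurey's sampling argument [20]. The main contribution is the separation, in Theorems 1 and 3.

## 2 Setup and Main Results

Let $\mathcal W$ be the unit ball of a finite-dimensional normed space, and let $\mathcal Z$ be a finite set. A *loss* is a function $f(w,z)$ that is convex and $1$-Lipschitz in $w\in\mathcal W$ for each $z\in\mathcal Z$. We mostly work in $\ell_p^d$ with $1\le p\le 2$, and write $1/p+1/q=1$. The setting of [15] is $p=q=2$.

For a distribution $D$ and a sample $S=(z_1,\dots,z_m)$, let

$$L_D(w)=\mathbb E_{z\sim D}f(w,z),\qquad L_S(w)=\frac1m\sum_{i=1}^m f(w,z_i).$$

The excess true risk and the excess empirical risk are

$$\Delta_D(w)=L_D(w)-\min_{\mathcal W}L_D,\qquad \Delta_S(w)=L_S(w)-\min_{\mathcal W}L_S .$$

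**Fitting and learning.** An algorithm $A$ maps $S\sim D^m$, possibly at random, to a point $w_S\in\mathcal W$. Its *information cost* is $\operatorname{cost}(A)=\sup_D I(w_S;S)$. Over algorithms that receive $m$ examples, define

$$\begin{aligned}
\operatorname{Fit}_f(\varepsilon,m)&=\inf\{\operatorname{cost}(A):\ \mathbb E\,\Delta_S(w_S)\le\varepsilon\text{ for every }D\},\\
\operatorname{Learn}_f(\varepsilon,m)&=\inf\{\operatorname{cost}(A):\ \mathbb E\,\Delta_D(w_S)\le\varepsilon\text{ for every }D\},
\end{aligned}$$

with $\inf\emptyset=\infty$. The two definitions differ only in which risk must be small.

**Information theory.** We measure information in nats. Besides the chain rule, data processing and Pinsker's inequality, we use two standard facts:

- If $z_1,\dots,z_n$ are independent, then $I(w;z_1,\dots,z_n)\ge\sum_i I(w;z_i)$.
- If $w_1,\dots,w_T$ are independent given $S$, then $I(w_1,\dots,w_T;S)\le\sum_l I(w_l;S)$.

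### 2.1 Main Results

**Theorem 1.** *For every $1<p\le2$ and $K\ge1$ there is $c>0$ with the following property. For every $0<\varepsilon\le c$, every even $m\ge1/\varepsilon^2$ and every $k\ge8m$, there is a loss $f$ on the unit ball of some $\ell_p^d$ such that*

$$\operatorname{Fit}_f(\varepsilon,m)\le k,\qquad\text{but}\qquad \operatorname{Learn}_f(K\varepsilon,n)\ge c\cdot\frac mn\cdot\frac{k}{\varepsilon^{q}}\quad\text{for every }n.$$

The gap of order $\varepsilon^{-q}$ thus survives any constant-factor relaxation of the learner's accuracy and sample size. Taking $p=2$, $\varepsilon=1/\sqrt m$ and $k=8m$ gives the separation of $O(m)$ from $\Omega(m^2)$.

The next result shows that these problems are learnable from $O(m)$ examples, and that the gap cannot be larger.

**Theorem 2.** *Let $1<p\le2$, $\varepsilon>0$ and $m\ge(q-1)/\varepsilon^2$. Every loss $f$ on the unit ball of $\ell_p^d$ satisfies*

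$$\operatorname{Learn}_f(6\varepsilon,2m)\le\lceil\varepsilon^{-q}\rceil\cdot\operatorname{Fit}_f(\varepsilon,m).$$

As $p\to1$ the exponent diverges. At $p=1$ we obtain an exponential gap already at constant accuracy.

**Theorem 3.** *For every $0<\varepsilon\le1/100$ and every sufficiently large $m$, there is a loss $f$ on the unit ball of some $\ell_1^d$ such that:*

1. *Some algorithm attains expected excess true risk at most $\varepsilon$ from $m$ examples, for every $D$.*
2. *There is a fixed set $V$, with $\ln|V|\le3m/\varepsilon^2$, such that every sample of size $m$ has a point $v\in V$ with $\Delta_S(v)\le\varepsilon$. In particular, $\operatorname{Fit}_f(\varepsilon,m)\le3m/\varepsilon^2$.*
3. *For every $n$, $\ \operatorname{Learn}_f(1/100,n)\ge e^{\varepsilon^2m/5}/n$.*

Both lower bounds also hold for the smaller individual-sample information $\sum_iI(w_S;z_i)$ of Bu et al. [5].

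## 3 Discussion

**Comparison to earlier instances.** Suppose that for every $D$, the expected oscillation of $L_D-L_S$ over $\mathcal W$ is at most $\eta$. Then $\mathbb E|\Delta_D(w_S)-\Delta_S(w_S)|\le\eta$ for every algorithm. Hence

$$\operatorname{Learn}_f(\varepsilon+\eta,m)\le\operatorname{Fit}_f(\varepsilon,m),$$

and the same holds with the roles exchanged. For linear and regularized linear losses on the Euclidean ball, $\eta=O(1/\sqrt m)$. So no sharper analysis of those losses could yield Theorem 1.

**Information as a regularizer.** A vacuous bound can still be a useful objective, and on the earlier instances the algorithm that fits with the least information is a good learner. On our instances it is not. Nor does it help to break ties differently or to tolerate a larger empirical risk. With a comparable sample, *every* algorithm whose information cost is near $\operatorname{Fit}_f$ misses the target risk on some distribution.

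**Description length.** The same separation holds if we count possible outputs, as in Occam bounds. In that form it is independent of the learner's sample size.

**Corollary 1.** *For $p,K,\varepsilon,m$ as in Theorem 1, there is a loss with the following properties. A fixed set of $e^{O(m)}$ points contains an $\varepsilon$-minimizer of $L_S$ for every sample of size $m$. Every algorithm with expected excess true risk at most $K\varepsilon$ for all $D$ has at least $e^{\Omega(m/\varepsilon^q)}$ possible outputs, whatever its sample size. The constants depend only on $p$ and $K$.*

**General norms.** The $\ell_p$ spaces determine the answer in every Banach space. For an infinite-dimensional Banach space $X$, let $p_X\in[1,2]$ be the supremum of its Rademacher types, and set

$$\pi_X(\varepsilon)=\limsup_{m\to\infty}\ \sup_f\ \frac{\operatorname{Learn}_f(6\varepsilon,2m)}{1+\operatorname{Fit}_f(\varepsilon,m)}.$$

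Here $f$ ranges over losses on unit balls of finite-dimensional subspaces of $X$ for which the numerator is finite.

**Corollary 2.** *If $p_X>1$, then $\pi_X(\varepsilon)=\varepsilon^{-p_X/(p_X-1)+o(1)}$ as $\varepsilon\to0$. If $p_X=1$, then $\pi_X(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

**The range of parameters.** Theorem 1 treats $k\ge8m$, which is, up to a constant, the range where (1) is vacuous. Some restriction on $k$ is necessary, since for $k\le\varepsilon^2m$ the bound (1) shows that the fitting algorithm already learns. We do not determine the gap between these two ranges. Also, the lower bound of Theorem 1 can be offset by polynomially many extra examples, unlike that of Theorem 3.

**Open Problem.** In the Euclidean setting, with $m\ge1/\varepsilon^2$, can one always learn to accuracy $O(\varepsilon)$ with information $O(1+\operatorname{Fit}_f(\varepsilon,m))$ from $\operatorname{poly}(m)$ examples?

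## 4 Technical overview

We start from a linear loss over a cube with $sB$ coordinates. By fingerprinting, solving this problem with $m$ examples costs about $sB/m$ nats. We then add many *shortcuts*. A shortcut is a sign vector on only $s$ coordinates, scaled so that it can do as well on the linear loss as a point of the cube. Choosing its signs costs only about $s/m$ nats.

Each example also carries a label that penalizes half of the shortcuts. Any $m$ labels leave some shortcuts unpenalized, and a fitting algorithm can use one of these. A learner cannot, since a fresh example penalizes that shortcut with probability $1/2$.

There are two difficulties.

First, the domain is convex, and a mixture of a few shortcuts is also cheap. We therefore penalize the $t$ heaviest banned shortcuts in a mixture, with $t$ of order $B$. We must show that every mixture that escapes this penalty is essentially a point of the cube. The penalty has Lipschitz constant of order $t^{1/q}$, so normalizing the loss gives $\varepsilon\approx B^{-1/q}$. This is the source of the exponent. When $p=1$, it puts no restriction on $B$.

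Second, the fitting algorithm must succeed for *every* distribution. For some distributions, certain shortcuts are much better than any point of the cube, and the empirical minimizer could be an expensive mixture of them. We arrange that there are always fewer than $t$ such exceptional shortcuts. On these the penalty is nearly linear, so a single shortcut is nearly optimal.

Both difficulties are handled by one property of random supports, familiar from the theory of samplers [26]. For a vector $\varphi$ and a set of coordinates $J$, write $\varphi[J]$ for the *average* of $\varphi$ over $J$. Products and absolute values of vectors are taken coordinatewise.

**Lemma 1.** *Let $\Omega=[s]\times[B]$, and suppose that $sB\ge3$, $N\ge t\ge B/\delta^2$ and $s\ge(\ln N)/\delta^2$. There are sets $J_1,\dots,J_N\subseteq\Omega$, each of size $s$, such that for all $\varphi\in[0,1]^\Omega$ and all $E\subseteq[N]$ with $|E|\ge t$,*

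$$\Big|\frac1{|E|}\sum_{a\in E}\varphi[J_a]-\varphi[\Omega]\Big|\le\delta .$$

*In particular, fewer than $t$ indices satisfy $\varphi[J_a]>\varphi[\Omega]+\delta$, and among any $t$ indices one satisfies $\varphi[J_a]\ge\varphi[\Omega]-\delta$.*

For the cube we use the fingerprinting identity of [10], and pass from correlation to information following the approach of [15].

**Lemma 2.** *Let $\theta$ be uniform on $[-1,1]^\Omega$. Given $\theta$, let $x_1,\dots,x_n\in\{\pm1\}^\Omega$ be independent vectors with independent coordinates and mean $\theta$. Let $\psi\in[-1,1]^\Omega$ be a randomized function of $x_1,\dots,x_n$ with $\mathbb E\,(\psi\theta)[\Omega]\ge1/4$. Then, for some fixed value of $\theta$,*

$$\sum_{i=1}^nI(\psi;x_i)\ge\frac{|\Omega|}{8n}.$$

*Moreover, $\psi$ takes at least $e^{|\Omega|/32}$ values.*

### 4.1 Proof of Lemma 1

Form each $J_a$ by picking one uniform element from each of the $s$ rows of $\Omega$, with all choices independent. Fix $\varphi\in\{0,1\}^\Omega$ and a set $E$ of size $t$. The average in the lemma is an average of $st$ independent variables in $[0,1]$, and its expectation is $\varphi[\Omega]$. By Hoeffding's inequality, the claimed bound fails with probability at most $2e^{-2\delta^2st}$.

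We have both $\delta^2st\ge sB$ and $\delta^2st\ge t\ln N$. So the probability that the bound fails for some pair $(\varphi,E)$ is at most

$$2^{sB}N^t\cdot2e^{-2\delta^2st}\le2(2/e)^{sB}<1.$$

Fix sets for which it never fails. The bound extends to $[0,1]^\Omega$ by convexity, and to larger $E$ by averaging over subsets of size $t$. ∎

### 4.2 Proof of Lemma 2

Let $\rho_{i\omega}(\theta)=\operatorname{Cov}(\psi_\omega,x_{i\omega}\mid\theta)$. Fix $\omega$ and the other coordinates of $\theta$, and consider the polynomial $g(\theta_\omega)=\mathbb E[\psi_\omega\mid\theta]$. Differentiating the likelihood $\prod_i(1+\theta_\omega x_{i\omega})/2$ gives

$$(1-\theta_\omega^2)\,g'(\theta_\omega)=\sum_i\rho_{i\omega}(\theta).$$

Integrating by parts over $\theta_\omega\in[-1,1]$, and then summing over $\omega$, we obtain

$$\mathbb E\sum_{i,\omega}\rho_{i\omega}=2\sum_\omega\mathbb E[\psi_\omega\theta_\omega]\ge|\Omega|/2.$$

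Since $|\psi_\omega x_{i\omega}|\le1$, Pinsker's inequality gives $I(\psi;x_{i\omega})\ge\rho_{i\omega}^2/2$ for each fixed $\theta$. By independence of the coordinates and Cauchy–Schwarz,

$$\sum_iI(\psi;x_i)\ge\frac12\sum_{i,\omega}\rho_{i\omega}^2\ge\frac{\big(\sum_{i,\omega}\rho_{i\omega}\big)^2}{2n|\Omega|}.$$

By Jensen's inequality, the expectation of the right side over $\theta$ is at least $|\Omega|/(8n)$. This proves the first claim.

For each fixed $v\in[-1,1]^\Omega$, the variable $\langle v,\theta\rangle$ is centered and sub-Gaussian with variance proxy $|\Omega|$. If $\psi$ takes $M$ values, the maximal inequality gives $|\Omega|/4\le\mathbb E\langle\psi,\theta\rangle\le\sqrt{2|\Omega|\ln M}$. This proves the second claim. ∎

## 5 Proof of Theorems 1 and 3

Both theorems come from one construction. When $p=1$ we read $1/q$ as $0$.

**Proposition 1.** *Let $1\le p\le2$. Let $1/\delta\ge48$ and $B\ge2$ be integers, and put*

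$$t=B/\delta^2,\qquad \gamma=\frac1{12\,t^{1/q}}.$$

*Let $m\ge\max\{1/\delta,\,2\ln t\}$ and $s\ge2m/\delta^2$ be integers. There is a loss $f$ on the unit ball of $\ell_p^d$, with $d\le sB+(2mt/\delta)^2$, such that:*

**(a)** *There is a set $V$ with $\ln|V|\le s$ such that every sample of size $m$ has a point $v\in V$ with $\Delta_S(v)\le4\delta\gamma$.*

**(b)** *If $m$ is even and $m\ge8\ln(2B)/\delta^2$, then $\operatorname{Fit}_f(8\delta\gamma,m)\le4m+s/(\delta^2m)$.*

**(c)** *Suppose an algorithm with $n$ examples has $\mathbb E\,\Delta_D(w_S)\le\gamma/8$ for every $D$. Then it has at least $e^{sB/32}$ possible outputs, and for some $D$,*

$$I(w_S;S)\ge\sum_{i=1}^nI(w_S;z_i)\ge\frac{sB}{8n}.$$

### 5.1 The construction

**Labels.** Let $\mathcal A$ be the set of pairs $a=(R,r)$, where $R\subseteq[2m]$ has size $m$ and $r\in[t]$. Its size $N=t\binom{2m}m$ satisfies

$$\ln N\le m/2+m\ln4\le2m,\qquad t/N\le1/m\le\delta.$$

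A label $j\in[2m]$ *bans* the index $(R,r)$ if $j\notin R$. Let $\mathcal A_j$ be the set of indices banned by $j$. Every index is banned by exactly half of the labels. Given any $m$ labels, at least $t$ indices are banned by none of them.

**Supports.** Let $\Omega=[s]\times[B]$, and take the sets $(J_a)_{a\in\mathcal A}$ from Lemma 1.

**Tags.** Choose a prime $Q\in[mt/\delta,\,2mt/\delta]$. Since $Q^m\ge e^{2m}\ge N$, we can assign to the indices distinct polynomials over $\mathbb F_Q$ of degree less than $m$, as in [14]. Let $\Gamma_a\subseteq\mathbb F_Q^2$ be the graph of the polynomial assigned to $a$. Then

$$|\Gamma_a|=Q,\qquad |\Gamma_a\cap\Gamma_{a'}|\le m\le\delta Q/t\quad(a\ne a').\tag{2}$$

For $y\in\mathbb R^{\mathbb F_Q^2}$ and $E\subseteq\mathcal A$, let $y(E)$ be the *sum* of the coordinates of $y$ over $\bigcup_{a\in E}\Gamma_a$.

**Shortcuts.** A parameter is a pair $w=(u,y)\in\mathbb R^\Omega\times\mathbb R^{\mathbb F_Q^2}$. For $a\in\mathcal A$ and $\sigma\in\{\pm1\}^{J_a}$, extended by zero outside $J_a$, define

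$$v_{a,\sigma}=\big(\sigma/s,\ \mathbf 1_{\Gamma_a}/Q\big).$$

Let $V$ be the set of these points, and let $P$ be its convex hull. Note that $\ln|V|\le2m+s\ln2\le s$.

Given $w=(u,y)\in P$, fix a representation of $w$ as a convex combination of $V$. Let $\lambda_a$ be the total weight of the points with index $a$, and write $\lambda(E)=\sum_{a\in E}\lambda_a$. By (2),

$$\lambda(E)\le y(E)\le\lambda(E)+\delta\qquad\text{whenever }|E|\le t.\tag{3}$$

**The loss.** An example is a pair $z=(x,j)\in\{\pm1\}^\Omega\times[2m]$. Define the convex function

$$G(w,z)=-\langle u,x\rangle+2\max_{E\subseteq\mathcal A_j,\ |E|\le t}y(E).$$

We call its second term the *penalty*, and write $G_S$ and $G_D$ for the empirical and true averages of $G$. We use the norm

$$\|(u,y)\|=\tfrac12\big\|(s^{1/q}u,\ Q^{1/q}y)\big\|_p .$$

This space is isometric to $\ell_p^d$ with $d=sB+Q^2$. Each point of $V$ has norm $2^{1/p}/2\le1$, so $P$ lies in the unit ball. By Hölder's inequality, for $|E|\le t$,

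$$|\langle u,x\rangle|\le(sB)^{1/q}\|u\|_p\le2B^{1/q}\|w\|,\qquad |y(E)|\le(tQ)^{1/q}\|y\|_p\le2t^{1/q}\|w\|.$$

Hence $G$ is $\Lambda$-Lipschitz with $\Lambda=6t^{1/q}=1/(2\gamma)$, and

$$f(w,z)=\gamma\big(G(w,z)+\Lambda\operatorname{dist}(w,P)\big)\tag{4}$$

is convex and $1$-Lipschitz.

Replacing $w$ by a nearest point of $P$ does not increase $f(w,z)$ for any $z$. It also does not increase an algorithm's information or its number of outputs. We may therefore restrict all outputs and all minimizations to $P$, where $f=\gamma G$.

### 5.2 One shortcut fits the sample

Fix a sample $S$ of size $m$. Let $\bar x$ be the mean of its vectors, and let $b(a)$ be the fraction of its labels that ban $a$. Put

$$\Phi(a)=-|\bar x|[J_a]+2b(a),\qquad \Phi^\star=\min_a\Phi(a),\qquad \mu=|\bar x|[\Omega].$$

At least $t$ indices have $b(a)=0$. By Lemma 1, one of them has $|\bar x|[J_a]\ge\mu-\delta$. Thus

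$$\Phi^\star\le-\mu+\delta.\tag{5}$$

Let $E=\{a:|\bar x|[J_a]>\mu+\delta\}$ be the set of exceptional indices. By Lemma 1, $|E|<t$. So for $w\in P$, (3) shows that the penalty of an example with label $j$ is at least $2\lambda(E\cap\mathcal A_j)$. Averaged over the sample, the penalty is at least $2\sum_{a\in E}\lambda_ab(a)$.

We also have $\langle u,\bar x\rangle\le\sum_a\lambda_a|\bar x|[J_a]$. Together with (5), this gives

$$G_S(w)\ge\sum_{a\in E}\lambda_a\Phi(a)-\sum_{a\notin E}\lambda_a(\mu+\delta)\ge\Phi^\star-2\delta.$$

On the other hand, (3) gives $G_S(v_{a,\sigma})\le-(\sigma\bar x)[J_a]+2b(a)+2\delta$. Therefore, for all $a$ and $\sigma$,

$$\frac{\Delta_S(v_{a,\sigma})}\gamma\le\big(\Phi(a)-\Phi^\star\big)+\big(|\bar x|-\sigma\bar x\big)[J_a]+4\delta.\tag{6}$$

Choosing $a$ to minimize $\Phi$, and $\sigma$ to match the signs of $\bar x$, proves (a).

### 5.3 Fitting with little information

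Split $S$ into halves $S'$ and $S''$, whose vectors have means $x'$ and $x''$. The algorithm outputs $v_{\hat a,\sigma}$, where

$$\hat a=\arg\min_a\big(-|x'|[J_a]+2b(a)\big),\qquad \sigma_\omega=\operatorname{sign}(x''_\omega+\delta g_\omega)\quad(\omega\in J_{\hat a}).$$

Here $g$ is an independent standard Gaussian vector, and ties are broken by a fixed rule. The function $b$ still uses all $m$ labels. In what follows, $D$ is arbitrary.

**Accuracy.** Put $\xi=|x'-x''|$ and $\kappa=\max_a\xi[J_a]$. Since $|\bar x-x'|=\xi/2$, the objective minimized by $\hat a$ is uniformly within $\kappa/2$ of $\Phi$. Hence $\Phi(\hat a)-\Phi^\star\le\kappa$.

If $\sigma_\omega\bar x_\omega<0$, then $|\bar x_\omega|\le|x''_\omega+\delta g_\omega-\bar x_\omega|\le\xi_\omega/2+\delta|g_\omega|$. So in all cases

$$|\bar x_\omega|-\sigma_\omega\bar x_\omega\le\xi_\omega+2\delta|g_\omega|.$$

As $g$ is independent of $\hat a$, (6) yields

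$$\mathbb E\,\Delta_S(v_{\hat a,\sigma})\le\gamma\,(2\,\mathbb E\kappa+6\delta).$$

It remains to bound $\mathbb E\kappa$. Each $x'_\omega-x''_\omega$ has mean zero, and is a sum of $m$ independent terms with ranges of length $4/m$. Hoeffding's lemma gives $\mathbb Ee^{\beta\xi_\omega}\le2e^{2\beta^2/m}$ for every $\beta>0$. By Jensen's inequality,

$$e^{\beta\kappa}\le\max_a\frac1s\sum_{\omega\in J_a}e^{\beta\xi_\omega}\le\frac1s\sum_{\omega\in\Omega}e^{\beta\xi_\omega}.$$

It follows that $\beta\,\mathbb E\kappa\le\ln(2B)+2\beta^2/m$. Optimizing over $\beta$ gives $\mathbb E\kappa\le\sqrt{8\ln(2B)/m}\le\delta$. The expected excess empirical risk is thus at most $8\delta\gamma$.

**Information.** Let $\nu$ be the histogram of the labels in $S''$. It takes at most $\binom{5m/2}{m/2}\le e^{2m}$ values, and $\hat a$ takes at most $N\le e^{2m}$ values. Hence

$$I(v_{\hat a,\sigma};S)\le4m+I(\sigma;S\mid\nu,\hat a).$$

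Given the sequence of labels in $S''$, the vectors of $S''$ are independent, and the law of their mean depends on that sequence only through $\nu$. Therefore $\operatorname{Var}(x''_\omega\mid\nu)\le2/m$.

The index $\hat a$ is a function of $(S',\nu)$, and $S'$ is independent of $S''$. So conditioning also on $\hat a$ does not change the conditional law of $x''$. Now compare the noisy vector $(x''_\omega+\delta g_\omega)_{\omega\in J_{\hat a}}$ with a Gaussian of covariance $\delta^2\mathrm{Id}$ centered at its conditional mean. The formula for the KL divergence between Gaussians gives

$$I(\sigma;S\mid\nu,\hat a)\le\mathbb E\sum_{\omega\in J_{\hat a}}\frac{\operatorname{Var}(x''_\omega\mid\nu)}{2\delta^2}\le\frac s{\delta^2m}.$$

This proves (b).

### 5.4 Learning requires the whole cube

For $\theta\in[-1,1]^\Omega$, define $D_\theta$ as follows. The vector $x$ has independent coordinates with mean $\theta$, and the label is uniform and independent of $x$.

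Fix $w=(u,y)\in P$. Let $\psi=\psi(w)$ be the vector $sB\cdot u$ with each coordinate clipped to $[-1,1]$. We show that the penalty pays for whatever the clipping removes.

Let $E$ consist of the $t$ indices with the largest weights $\lambda_a$, and put $\tau=\lambda(E)$. Each index is banned with probability $1/2$. So by (3), the expected penalty is at least

$$2\,\mathbb E_j\,\lambda(E\cap\mathcal A_j)=\tau.$$

Next, let $H=\{\omega:|u_\omega|>1/(sB)\}$, and apply Lemma 1 to $\mathbf 1_H$. Fewer than $t$ indices have $\mathbf 1_H[J_a]>|H|/(sB)+\delta$, and their total weight is at most $\tau$. Thus

$$\sum_{\omega\in H}|u_\omega|\le\sum_a\lambda_a\mathbf 1_H[J_a]\le\frac{|H|}{sB}+\delta+\tau.$$

Equivalently, $\|u-\psi/(sB)\|_1\le\delta+\tau$. Combining the two estimates,

$$G_{D_\theta}(w)\ge-\langle u,\theta\rangle+\tau\ge-(\psi\theta)[\Omega]-\delta.\tag{7}$$

For a comparator, take the uniform average over $a\in\mathcal A$ of the shortcuts whose signs agree with $\theta$. By Lemma 1, its expected linear term is at most $-|\theta|[\Omega]+\delta$. By (3), its penalty is at most $2(t/N+\delta)\le4\delta$. With (7), we obtain

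$$\frac{\Delta_{D_\theta}(w)}\gamma\ge|\theta|[\Omega]-(\psi\theta)[\Omega]-6\delta.$$

Now draw $\theta$ uniformly, so that $\mathbb E|\theta_\omega|=1/2$, and let $w$ be the output of the algorithm in (c). Since $\delta\le1/48$,

$$\mathbb E\,(\psi\theta)[\Omega]\ge\tfrac12-\tfrac18-6\delta\ge\tfrac14.$$

The labels are independent of $\theta$ and of the vectors, so we may regard them as internal randomness of $\psi$. Lemma 2 and data processing now give (c). This completes the proof of Proposition 1. ∎

### 5.5 Choice of parameters

**Proof of Theorem 1.** Rounding up, we may assume that $K$ is an integer. Set

$$\delta=\frac1{128K},\qquad t_0=(96K\varepsilon)^{-q},\qquad B=\lfloor\delta^2t_0\rfloor,\qquad s=\lfloor\delta^2mk/2\rfloor.$$

Take $\varepsilon$ small enough in terms of $p$ and $K$. Then $B\ge2$ and $t_0/2\le t\le t_0$, so

$$8K\varepsilon\le\gamma\le16K\varepsilon.$$

All the conditions on $m$ in Proposition 1 hold, because $m\ge\varepsilon^{-2}$ and $\ln t=O(\ln(1/\varepsilon))$. Also $k\ge8m\ge8/\delta^4$, which gives $s\ge\delta^2mk/4\ge2m/\delta^2$.

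Since $8\delta\gamma\le\varepsilon$, part (b) gives $\operatorname{Fit}_f(\varepsilon,m)\le4m+k/2\le k$. Since $K\varepsilon\le\gamma/8$, part (c) gives

$$\operatorname{Learn}_f(K\varepsilon,n)\ge\frac{sB}{8n}\ge\frac{\delta^4}{64(96K)^q}\cdot\frac mn\cdot\frac k{\varepsilon^q}.\qquad∎$$

**Proof of Corollary 1.** Use the same $\delta$ and $B$, take $s=2m/\delta^2$, and apply (a) and (c). ∎

**Proof of Theorem 3.** Here $\gamma=1/12$. Set

$$\delta=1/\lceil1/\varepsilon\rceil,\qquad B=\lceil e^{\varepsilon^2m/5}\rceil,\qquad s=2m/\delta^2\le3m/\varepsilon^2.$$

Proposition 1 applies when $m$ is large. Part (a) gives item 2. Part (c) gives item 3, because $\gamma/8\ge1/100$ and $s\ge8$.

For item 1, the bound on the dimension gives, for large $m$,

$$\ln(2d)\le\tfrac25\varepsilon^2m+O(\ln(m/\varepsilon))\le\tfrac12\varepsilon^2m.$$

Run exponential weights over the $2d$ vertices of the $\ell_1$ ball, using the linearized losses, which lie in $[-1,1]$. Its regret is at most $\sqrt{2m\ln(2d)}$ [9, Theorem 2.2]. By online-to-batch conversion, the average iterate has expected excess true risk at most $\sqrt{2\ln(2d)/m}\le\varepsilon$. ∎

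## A. The matching upper bound

For a normed space $X$ and independent uniform signs $U_l$, define

$$\operatorname{Rad}_T(X)=\sup_{\|w_1\|,\dots,\|w_T\|\le1}\mathbb E\Big\|\frac1T\sum_{l=1}^TU_lw_l\Big\|.$$

**Lemma 3.** *For every loss $f$ on the unit ball of $X$ and every integer $T\ge1$,*

$$\operatorname{Learn}_f\big(\varepsilon+3\operatorname{Rad}_m(X^*)+2\operatorname{Rad}_T(X),\ 2m\big)\le T\cdot\operatorname{Fit}_f(\varepsilon,m).$$

*Proof.* Let $A$ be an algorithm with $m$ examples and expected excess empirical risk at most $\varepsilon$. Arrange a sample $S$ of size $2m$ in pairs $(z_i^+,z_i^-)$. For uniform signs $U\in\{\pm1\}^m$, let $S_U=(z_i^{U_i})_{i\le m}$ and $w=A(S_U)$. The learner outputs the average $\bar w$ of $T$ copies of $w$ that are independent given $S$.

Each copy satisfies $I(w;S)\le I(w;S,U)=I(w;S_U)\le\operatorname{cost}(A)$. Hence $I(\bar w;S)\le T\operatorname{cost}(A)$.

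For the risk, put $M=\mathbb E[w\mid S]$ and $h_i=\mathbb E[U_iw\mid S]$. Then

$$M\pm h_i=\mathbb E[w\mid S,\,U_i=\pm1].$$

In particular, $M-h_i$ is independent of $z_i^+$. Using Lipschitzness twice and then Jensen's inequality,

$$\begin{aligned}
\mathbb EL_D(M)&\le\mathbb Ef(M-h_i,z_i^+)+\mathbb E\|h_i\|\\
&\le\mathbb Ef(M+h_i,z_i^+)+3\,\mathbb E\|h_i\|\\
&\le\mathbb Ef(w,z_i^{U_i})+3\,\mathbb E\|h_i\|.
\end{aligned}\tag{8}$$

The last line also uses that $(S_U,w)$ is independent of $U$.

Given $S$, choose unit functionals $\phi_i$ with $\phi_i(h_i)=\|h_i\|$. Then

$$\sum_i\|h_i\|=\mathbb E\Big[\Big(\sum_iU_i\phi_i\Big)(w)\ \Big|\ S\Big]\le m\operatorname{Rad}_m(X^*).$$

Also, $\mathbb EL_{S_U}(w)\le\mathbb E\min L_{S_U}+\varepsilon\le\min L_D+\varepsilon$. Averaging (8) over $i$ therefore gives $\mathbb E\,\Delta_D(M)\le\varepsilon+3\operatorname{Rad}_m(X^*)$.

Finally, symmetrization conditionally on $S$ gives $\mathbb E\|\bar w-M\|\le2\operatorname{Rad}_T(X)$. The claim follows because $L_D$ is $1$-Lipschitz. ∎

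**Proof of Theorem 2.** The space $\ell_p$ has type $p$ with constant $1$, and $\ell_q$ has type $2$ with constant at most $\sqrt{q-1}$ (see [17] for background). Thus

$$\operatorname{Rad}_T(\ell_p)\le T^{-1/q},\qquad\operatorname{Rad}_m(\ell_q)\le\sqrt{(q-1)/m}\le\varepsilon.$$

Apply Lemma 3 with $T=\lceil\varepsilon^{-q}\rceil$. ∎

## B. Proof of Corollary 2

We use two classical facts about an infinite-dimensional Banach space $X$:

- For every $d$, the space $X$ has a subspace that is $2$-isomorphic to $\ell_{p_X}^d$ (Maurey and Pisier [19]).
- If $p_X>1$, then $p_{X^*}>1$ (see [18]).

**Upper bound.** Suppose $p_X>1$, and let $1<p<p_X$. Every subspace $Y\subseteq X$ satisfies $\operatorname{Rad}_T(Y)\le CT^{-1/q}$, where $C$ depends only on $X$ and $p$. By Hahn–Banach, $\operatorname{Rad}_m(Y^*)\le\operatorname{Rad}_m(X^*)$, and this tends to $0$ by the second fact. Lemma 3 now gives $\pi_X(\varepsilon)=O(\varepsilon^{-q})$ for every such $p$. It also shows that the numerator in the definition of $\pi_X$ is finite for all losses once $m$ is large.

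**Lower bound.** Take the construction of Section 5 with $p=p_X$. By the first fact, its parameter space carries a norm $\|\cdot\|'$ that makes it isometric to a subspace of $X$ and satisfies

$$\tfrac12\|\cdot\|\le\|\cdot\|'\le\|\cdot\|.$$

The set $P$ lies in the new unit ball, and $G$ is $2\Lambda$-Lipschitz in the new norm. Define $f'$ as in (4), with $\gamma/2$, $2\Lambda$ and the new distance. Both problems reduce to $P$, and on $P$ we have $f'=f/2$. So the information costs of $f'$ at accuracy $\varepsilon$ equal those of $f$ at accuracy $2\varepsilon$.

If $p_X>1$, apply Theorem 1 at accuracy $2\varepsilon$ with $K=6$, $k=8m$ and $n=2m$. This gives $\pi_X(\varepsilon)=\Omega(\varepsilon^{-p_X/(p_X-1)})$.

If $p_X=1$ and $\varepsilon\le1/1200$, apply Theorem 3 at accuracy $2\varepsilon$. The numerator is then finite and exponential in $m$, while the denominator is $O(m/\varepsilon^2)$. Hence $\pi_X(\varepsilon)=\infty$. ∎
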